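# Convergent D-Functions on Arbitrary Convex Zones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical convergence proof for proximal minimization with D-functions uses a boundary axiom which, for Legendre kernels continuous on the closure of a bounded zone, holds only on polytopes. We show that every nonempty open convex set in $\mathbb R^n$, including the positive definite cone, is nevertheless the zone of a smooth Legendre kernel whose iterates converge on every solvable convex problem with a feasible point in the zone, for all step sizes with divergent sum. The kernel is a barrier whose order of growth varies along the boundary. It retains the classical rate for the objective values, up to a factor that can be made to grow arbitrarily slowly. We also prove a converse: for any convergent Legendre kernel, each boundary segment splits into at most three intervals, on each of which the kernel is either finite and strictly convex or blows up at a steeply varying order. In the plane, this condition is necessary and sufficient for the convergence of all bounded sequences of iterates. In any dimension, it yields characterizations for separable kernels, for self-concordant barriers, and for kernels with semialgebraic Hessian on polyhedral zones.

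**Key Words.** Proximal minimization algorithms, D-functions, Legendre kernels, convergence of iterates, semidefinite programming.

## 1. Introduction

We consider the problem

$$\min\ F(x),\qquad \text{s.t. } x\in X\cap\bar S, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R$ is convex, $X$ is closed and convex, and $S$ is a nonempty open convex set, called the zone. Proximal minimization with D-functions (PMD) treats (1) by the iteration

$$x(t+1)=\arg\min_{x\in X\cap\bar S}\{c(t)F(x)+D_f(x,x(t))\}, \tag{2}$$

in which $D_f$ is the Bregman distance of a convex kernel $f$. If $\nabla f$ blows up at the boundary $\partial S$, the iterates stay in $S$ and the constraint $x\in\bar S$ disappears from the subproblems. This is a principal reason for using nonquadratic kernels.

Censor and Zenios (Ref. 1) introduced the algorithm and asked which D-functions preserve its convergence. They gave sufficient conditions, descended from Bregman (Ref. 2). The kernel is to be continuous and strictly convex on $\bar S$ and, among other things, to satisfy

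$$y^k\to y^*\in\bar S\quad\Longrightarrow\quad D_f(y^*,y^k)\to0. \tag{3}$$

Conditions of this type also underlie the extensions by Chen and Teboulle (Ref. 3), Eckstein (Ref. 4), and Kiwiel (Ref. 5).

Pauwels (Ref. 6) showed how restrictive they are: a Legendre kernel that is continuous on a compact $\bar S$ satisfies (3) if and only if $\bar S$ is a polytope. On the semidefinite cone, the analyses of Refs. 7–8 give optimality of the accumulation points, but not convergence of the whole sequence. The difficulty is real, since Bolte and Pauwels (Ref. 9) constructed a Legendre kernel whose iterates fail to converge. Recent work treats separable kernels under additional hypotheses on the problem (Ref. 10) and logarithmic barriers (Ref. 11). We know of no earlier Legendre kernel that guarantees convergence of the iterates for all convex problems on a general zone, or on a semidefinite cone of arbitrary order.

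In this paper, we construct such a kernel on every zone. Its simplest form is

$$f(x)=g(x)^{-(1+\|x\|^2)}, \tag{4}$$

where $g$ is a small positive concave function vanishing on $\partial S$. Axiom (3) plays no role. Instead, the variable exponent ranks the boundary points: when all solutions lie on $\partial S$, the iterates converge to the solution of least norm (Theorem 3.1). Adding an arbitrarily small multiple of (4) makes any kernel that is continuous on $\bar S$, such as the matrix entropy, convergent. The loss in the rate for the objective values can be made arbitrarily mild (Theorem 3.2).

We then show that, along a boundary segment, the classical mechanism and this new one are the only possibilities (Theorem 4.1). Any other behavior of $f$ produces a nonconvergent sequence, with $c(t)\equiv1$, $X$ a parallelogram, and $F$ infinitely differentiable near $X$. For bounded sequences, this answers the question of Ref. 1 for all Legendre kernels in the plane, and for the classes of Section 5 in any dimension. For general kernels in dimension $n\ge3$, we prove only that the condition is necessary.

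Selection of the least-norm solution is familiar from Tikhonov regularization; see Attouch (Ref. 12). There, it is produced by a parameter driven to zero, whereas here it is produced by one fixed D-function. Our counterexamples are in the spirit of Ref. 9 and of the zigzagging central paths of Gilbert, Gonzaga, and Karas (Ref. 13), but they are built for an arbitrary given kernel that violates the condition.

## 2. Proximal Minimization with Legendre Kernels

A *kernel with zone* $S$ is a closed convex function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ of Legendre type with $\operatorname{int}\operatorname{dom}f=S$; see Ref. 14, Section 26, and Ref. 15. Thus $f$ is continuously differentiable and strictly convex on $S$, and $\|\nabla f(y)\|\to\infty$ as $y\in S$ tends to a point of $\partial S$. For $y\in S$, put

$$\ell_y(x)=f(y)+\langle\nabla f(y),x-y\rangle,\qquad D_f(x,y)=f(x)-\ell_y(x). \tag{5}$$

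Then $\ell_y(x)<f(x)$ for $x\ne y$. Since $f$ may be infinite on $\partial S$, we work mostly with the affine functions $\ell_y$.

Let $K\subset S$ be compact, and let $M$ bound $f$ on a closed $r$-neighborhood of $K$ contained in $S$. Maximizing $\ell_y\le f$ over a ball of radius $r$ gives

$$\ell_y(o)\le M-r\|\nabla f(y)\|,\qquad \forall o\in K,\ \forall y\in S. \tag{6}$$

In particular, $\ell_y(o)\to-\infty$ as $y$ tends to a point of $\partial S$.

Write $X^*$ for the solution set of (1) and $F^*$ for its optimal value.

**Assumption B1.** $X\cap S\neq\emptyset$ and $X^*\ne\emptyset$.

**Assumption B2.** $c(t)>0$, and $\sigma(t)=c(0)+\dots+c(t-1)\to\infty$.

The PMD algorithm is the following.

**Initialization.** Choose $x(0)\in S$.

**Iterative Step.** With $\ell_t=\ell_{x(t)}$,

$$x(t+1)=\arg\min_{x\in X\cap\bar S}\{c(t)F(x)+f(x)-\ell_t(x)\}. \tag{7}$$

A minimizer exists if $X$ is compact or $f$ is strongly convex. Every minimizer lies in $S$, and is therefore unique. Indeed, let $z\in X\cap\partial S$ with $f(z)<\infty$, let $o\in X\cap S$, and put $y=z+s(o-z)$. By (6),

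$$[f(y)-f(z)]/s\le\langle\nabla f(y),o-z\rangle=[\ell_y(o)-f(y)]/(1-s)\to-\infty,\qquad s\downarrow0,$$

so $z$ is not a minimizer.

**Definition 2.1.** A kernel is *convergent* if, for all $F$, $X$, and $\{c(t)\}$ satisfying Assumptions B1–B2, every bounded PMD sequence converges.

The three-point identity of Ref. 3 reads

$$\ell_{t+1}(z)-\ell_t(z)=D_f(x(t+1),x(t))+\langle\nabla f(x(t+1))-\nabla f(x(t)),z-x(t+1)\rangle. \tag{8}$$

Combined with the optimality condition for (7), it yields

$$\ell_{t+1}(z)-\ell_t(z)\ge D_f(x(t+1),x(t))+c(t)[F(x(t+1))-F(z)],\qquad\forall z\in X. \tag{9}$$

We record the standard consequences. They require only that $F$ be convex and continuous on $X$.

**Proposition 2.1.** Let Assumptions B1–B2 hold. Let $\{x(t)\}\subset S$, with $x(t)\in X$ for $t\ge1$, satisfy (9), possibly with the $D_f$-term deleted. Then:

(i) $\ell_t(z)$ is nondecreasing in $t$, for every $z\in X^*$.

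(ii) All accumulation points belong to $X^*$, and

$$F(x(t))-F(z)\le D_f(z,x(0))/\sigma(t),\qquad\forall z\in X\cap S,\ \forall t\ge1. \tag{10}$$

(iii) If the sequence is bounded and $X^*\cap S\ne\emptyset$, then it converges.

**Proof.** Part (i) is immediate. Taking $z=x(t)$ in (9) shows that $F(x(t))$ is nonincreasing for $t\ge1$. Summing (9) and using $\ell_t\le f$ gives (10). Since $X\cap S$ is dense in $X\cap\bar S$, we get $F(x(t))\to F^*$, which proves (ii).

In case (iii), part (i) and (6) exclude accumulation points on $\partial S$. Let $p,q\in X^*\cap S$ be accumulation points. The sequence $D_f(p,x(t))$ is nonincreasing and has a subsequence tending to zero. Hence $D_f(p,q)=0$, and $p=q$. □

Thus convergence is in question only when $X^*\subseteq\partial S$.

## 3. Convergence Analysis on an Arbitrary Zone

The quadratic kernel serves for $S=\mathbb R^n$, so assume $S\ne\mathbb R^n$. Propositions 3.1 and 3.2 construct the kernel. Proposition 3.3 takes the place of axiom (3). Theorems 3.1 and 3.2 then give convergence and the rate.

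**Proposition 3.1.** There is a concave $C^\infty$ function $g_0:S\to(0,\infty)$ that tends to zero at every point of $\partial S$.

**Proof.** We use a version of the integral behind the universal barrier of Ref. 16. Assume $0\in S$. The polar set $S^\circ$ is compact and convex, of dimension $m$ with $1\le m\le n$. Let $\mu$ be Lebesgue measure on its affine hull, and put

$$g_0(x)=\Big[\int_{S^\circ}(1-\langle y,x\rangle)^{-(n+1)}\,d\mu(y)\Big]^{-1/(n+1)}. \tag{11}$$

This function is positive and $C^\infty$ on $S$. It is concave by Minkowski's inequality for negative exponents.

Given $z\in\partial S$, choose $y_0\in S^\circ$ with $\langle y_0,z\rangle=1$. For $0<s<1$, the subset $y_0+s(S^\circ-y_0)$ of $S^\circ$ has measure $s^m\mu(S^\circ)$, and $0\le1-\langle y,z\rangle\le Cs$ on it. Letting $s\downarrow0$ shows that the integral in (11) is infinite at $z$. By Fatou's lemma, $g_0(x)\to0$ as $x\to z$. □

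Call $g:S\to(0,e^{-3}]$ *admissible* if it is concave, of class $C^2$, and tends to zero at every point of $\partial S$. An example is $g=g_0/(1+e^3g_0)$.

Fix an admissible $g$, a point $a\in\mathbb R^n$, and $\eta>0$. Fix also a convex continuous function $f_0:\bar S\to\mathbb R$, differentiable on $S$; the choice $f_0=0$ is allowed. Define

$$f(x)=f_0(x)+\eta\,g(x)^{-\rho(x)},\qquad \rho(x)=1+\|x-a\|^2, \tag{12}$$

for $x\in S$, and $f=+\infty$ elsewhere. We write $\Lambda=-\log g\ge3$ and $\psi=\rho\Lambda$, so that $f=f_0+\eta e^\psi$ on $S$.

**Proposition 3.2.** The function (12) is a kernel with zone $S$, and it is strongly convex with modulus $40\eta$.

**Proof.** Let primes denote derivatives along a unit vector. Concavity of $g$ gives $\Lambda''\ge(\Lambda')^2$. Also, $\rho''=2$ and $(\rho')^2\le4\rho$. Therefore,

$$\psi''\ge2\Lambda+2\rho'\Lambda'+\rho(\Lambda')^2\ge2\Lambda-(\rho')^2/\rho\ge2\Lambda-4\ge2.$$

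Hence $(e^\psi)''\ge e^\psi\psi''\ge2e^3>40$.

Since $e^\psi\ge1/g$, the function $f$ tends to $+\infty$ at every point of $\partial S$. So $f$ is closed. For a fixed $o\in S$, the inequality $\langle\nabla f(x),x-o\rangle\ge f(x)-f(o)$ shows that $\|\nabla f\|$ also tends to $+\infty$ at these points. □

**Proposition 3.3.** Let $f$ be given by (12), and let $Z\subseteq\bar S$ be nonempty, closed, and convex. Let $\{x(t)\}\subset S$ be such that $\ell_t(z)$ is bounded below in $t$, for each $z\in Z$. Then $\{x(t)\}$ is bounded. If, moreover, $Z\subseteq\partial S$ and all accumulation points lie in $Z$, then $x(t)$ converges to the point of $Z$ nearest to $a$.

**Proof.** Let $x\in S$ and $z\in\bar S$. Since $g$ is concave and positive, $g(x)+\langle\nabla g(x),z-x\rangle\ge0$. Equivalently, $\langle\nabla\Lambda(x),z-x\rangle\le1$. Using also the convexity of $f_0$, we obtain

$$\ell_x(z)\le f_0(z)+\eta e^{\psi(x)}\big[1+\rho(x)-2\Lambda(x)\langle x-a,x-z\rangle\big].$$

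Fix $z\in Z$ and take $x=x(t)$. The left side is bounded below and $e^\psi\ge1$, so the bracket is bounded below. Thus, for a constant $C_z\ge0$,

$$\langle x(t)-a,x(t)-z\rangle\le\frac{C_z+\|x(t)-a\|^2}{2\Lambda(x(t))},\qquad\forall t. \tag{13}$$

The left side of (13) is at least $\|x(t)-a\|^2-\|x(t)-a\|\,\|z-a\|$, and $2\Lambda\ge6$. Hence the sequence is bounded.

Under the additional hypotheses, $\Lambda(x(t))\to\infty$. By (13), every accumulation point $p\in Z$ satisfies $\langle p-a,p-z\rangle\le0$ for all $z\in Z$. This characterizes the orthogonal projection of $a$ onto $Z$. □

**Theorem 3.1.** Let $f$ be given by (12), and let Assumptions B1–B2 hold. For every $x(0)\in S$, the PMD sequence is well defined and converges to a point of $X^*$. If $X^*\subseteq\partial S$, the limit is the point of $X^*$ nearest to $a$.

If $F$ has an $L$-Lipschitz gradient and $c(t)L\le40\eta$ for all $t$, the same conclusions hold for the explicit iteration

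$$x(t+1)=\arg\min_{x\in X\cap\bar S}\{c(t)\langle\nabla F(x(t)),x\rangle+D_f(x,x(t))\}. \tag{14}$$

**Proof.** The iterates exist by strong convexity. By Proposition 2.1(i), Proposition 3.3 applies with $Z=X^*$, so the PMD sequence is bounded. If $X^*$ meets $S$, use Proposition 2.1(ii)–(iii). Otherwise, use Proposition 2.1(ii) and the second part of Proposition 3.3.

For (14), we argue as in Ref. 17. The optimality condition and (8) give, for $z\in X$,

$$\ell_{t+1}(z)-\ell_t(z)\ge D_f(x(t+1),x(t))+c(t)\langle\nabla F(x(t)),x(t+1)-z\rangle.$$

By Proposition 3.2, the $D_f$-term is at least $c(t)L\|x(t+1)-x(t)\|^2/2$. The descent lemma and the convexity of $F$ then bound the right side below by $c(t)[F(x(t+1))-F(z)]$. So Proposition 2.1 applies, and the rest of the proof is unchanged. □

If a kernel is finite at a solution, the objective error is $O(1/\sigma(t))$; see Ref. 3. The kernels (12) are infinite on $\partial S$, but they can come arbitrarily close to this rate.

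**Theorem 3.2.** Let $\omega:(0,\infty)\to(0,\infty)$ satisfy $\omega(\sigma)\to\infty$ as $\sigma\to\infty$. There is an admissible $C^\infty$ function $g$, depending only on $S$ and $\omega$, such that every sequence in Theorem 3.1 satisfies

$$F(x(t))-F^*=o\big(\omega(\sigma(t))/\sigma(t)\big).$$

**Proof.** Choose $1<s_1<s_2<\cdots$, tending to infinity, with $\log\omega(\sigma)\ge2^k$ for $\sigma\ge s_k$. Put $g=\theta\circ g_0$, where

$$\theta(r)=e^{-3}\sum_{k\ge1}2^{-k}\,\frac{r}{r+s_{k+1}^{-2}}. \tag{15}$$

On $(0,\infty)$, the function $\theta$ is $C^\infty$, increasing, concave, and at most $e^{-3}$, and $\theta(0+)=0$. So $g$ is admissible.

Fix $x^*\in X^*$ and $o\in X\cap S$. For $\sigma=\sigma(t)>1$, apply (10) to $z=x^*+(o-x^*)/\sigma$. By the convexity of $F$,

$$\sigma[F(x(t))-F^*]\le C+\eta\,g(z)^{-\rho(z)}, \tag{16}$$

with $C$ independent of $t$. Concavity gives $g_0(z)\ge g_0(o)/\sigma\ge\sigma^{-2}$ for large $\sigma$. If $s_k\le\sigma<s_{k+1}$, the $k$th term of (15) then gives

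$$1/g(z)\le e^32^{k+1}\le2e^3\log\omega(\sigma).$$

Since $\rho(z)$ is bounded, the right side of (16) is $o(\omega(\sigma))$. □

## 4. Characterization of Convergent D-Functions

Now let $f$ be an arbitrary kernel. Proposition 4.1 describes its tangent functions near a boundary segment. Propositions 4.2 and 4.3 show that a certain configuration of four points causes nonconvergence. Proposition 4.4 describes the kernels that avoid this configuration, and Theorem 4.1 draws the conclusion.

Let $I\subseteq\partial S$ be a relatively open segment with direction $b$. A vector $d$ is *inward* for $I$ if $z_0+d\in S$ for some $z_0\in I$. Fix such $z_0$ and $d$. Write $(u,v)$ for the point $z_0+ub+vd$, and identify $I$ with an open interval of values of $u$.

A supporting hyperplane at $z_0$ shows that $v>0$ at all points of $S$ in this plane. By convexity, each compact interval $J\subset I$ satisfies $J\times(0,v_0]\subset S$ for some $v_0>0$. Put

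$$\tau(u,v)=-\partial_vf(u,v).$$

**Proposition 4.1.**

(i) As $v\downarrow0$, we have $\tau(u,v)\to\infty$, uniformly for $u$ in compact subsets of $I$. Moreover, $\ell_{(u,v)}(u,0)\to f(u,0)$ for each $u\in I$.

(ii) Let $x=(u,v)$ and $x'=(u',v')$ lie in $S$, with $u<u'$ and $\tau(x)=\tau(x')$. Then $\partial_uf(x)\le\partial_uf(x')$, and

$$\ell_{x'}(z,0)\ge\ell_x(z,0)\ \text{ for } z\ge u',\qquad \ell_{x'}(z,0)\le\ell_x(z,0)\ \text{ for } z\le u.$$

**Proof.** We have $(v_0-v)\tau(u,v)=f(u,v)-\ell_{(u,v)}(u,v_0)$. The first assertion follows from (6), since $f$ is bounded below on bounded sets. For small $v$,

$$f(u,v)\le f(u,v)+v\tau(u,v)=\ell_{(u,v)}(u,0)\le f(u,0),$$

and lower semicontinuity gives the second assertion.

In (ii), the affine function $\ell_{x'}-\ell_x$, restricted to the plane, depends only on the first coordinate. It is negative at $x$ and positive at $x'$. This gives all three inequalities. □

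The function $\tau(u,\cdot)$ is continuous and strictly decreasing. Hence, for $u\in I$ and all large $\lambda$, exactly one $v$ satisfies $\tau(u,v)=\lambda$. It depends continuously on $\lambda$ and decreases to zero as $\lambda\to\infty$. With this $v$, define

$$T^u_\lambda(z)=\ell_{(u,v)}(z,0)=f(u,v)-v\,\partial_vf(u,v)+(z-u)\,\partial_uf(u,v). \tag{17}$$

Note that $T^u_\lambda(z)\le f(z,0)$.

**Definition 4.1.** For $u,z\in I$, we say that $u$ *reaches* $z$ if $\limsup_{\lambda\to\infty}T^u_\lambda(z)=f(z,0)$, the value $+\infty$ being allowed. A *tie* is a quadruple $\alpha'<\alpha<\beta<\beta'$ in $I$ such that $\alpha$ reaches $\beta'$ and $\beta$ reaches $\alpha'$.

In the next two propositions, fix a tie. Choose $v_0>0$ with $[\alpha,\beta]\times(0,v_0]\subset S$, and set

$$X=[\alpha,\beta]\times[0,v_0].$$

Fix $x(0)\in X\cap S$ and step sizes $c(t)\le\bar c$ satisfying Assumption B2. We take gradients and inner products in the coordinates $(u,v)$; this does not alter $\ell$ or $D_f$ on the plane.

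For $G$ convex and continuous on $X$, let $x_G(t)$ be the PMD iterates with objective $G$. For each fixed $t$, the point $x_G(t)$ depends continuously on $G$ in the uniform norm. This follows by induction on $t$, because each subproblem minimizes a lower semicontinuous function over a compact set and has a unique minimizer, which lies in $S$.

Let $U=(\alpha',\beta')\times\mathbb R$, and let $X'\subset U$ be a compact rectangle containing $X$ in its interior. Let $\mathcal G$ be the set of nonnegative convex $C^\infty$ functions on $U$ that vanish on $[\alpha,\beta]\times[0,\bar v]$ for some $\bar v>0$. This set is closed under addition.

**Proposition 4.2.** Let $G\in\mathcal G$, $\delta>0$, and $t_0,k\in\mathbb N$. There exist $H\in\mathcal G$ with $\|H\|_{C^k(X')}\le\delta$, and $t>t_0$, such that $x_{G+H}(t)=(\alpha,v)$ with $v<\delta$. The same is true with $\beta$ in place of $\alpha$.

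**Proof.** By symmetry, it suffices to treat $\alpha$. We first choose a perturbation, then show that it drives an iterate to $u=\alpha$, and finally truncate it.

*Step 1.* Choose $0<\bar v<\min\{\delta,v_0\}$ such that $G$ vanishes on $[\alpha,\beta]\times[0,\bar v]$ and the points $x_G(0),\dots,x_G(t_0)$ all have $v>\bar v$. The set $X_1=[\alpha,\beta]\times[\bar v,v_0]$ is compact in $S$. Let $\tau_1$ and $\tau_2$ be the minimum and maximum of $\tau$ on $X_1$. With $w=(\beta',0)$, put

$$A=\max_{x\in X_1}\ell_x(w)<f(w).$$

Since $\alpha$ reaches $\beta'$, there are $\lambda^*>\tau_2$ and $\gamma>0$ such that

$$T^\alpha_\lambda(\beta')>A+2\gamma,\qquad\forall\lambda\in[\lambda^*,\lambda^*+\gamma]. \tag{18}$$

Choose an even integer $N\ge2$ with $v_0(\lambda^*+\gamma-\tau_1)\le N\gamma$, and let

$$P(u,v)=v^N/(\beta'-u)^{N-1}.$$

As the perspective of $v^N$, this function is convex on $U$. It satisfies

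$$\langle\nabla P(x),x-w\rangle=P(x),\qquad v\,\partial_vP=NP. \tag{19}$$

Let $x(t)=(u(t),v(t))$ be the iterates for $G+\epsilon P$, and write $\tau(t)=\tau(x(t))$. Take $\epsilon>0$ so small that $x(0),\dots,x(t_0)\in X_1$ and

$$\bar c\,\epsilon\max_XP\le\gamma,\qquad \bar c\,\epsilon\max_X\partial_vP\le\gamma.$$

*Step 2.* The minimizers of $G+\epsilon P$ on $X$ have $v=0$. By Propositions 2.1(ii) and 4.1(i), $v(t)\to0$ and $\tau(t)\to\infty$. Let $t_2$ be the first index with $\tau(t_2)\ge\lambda^*$. Then $t_2>t_0$ and $x(t_2)\notin X_1$. Let $t_1\ge t_0$ be the last index before $t_2$ with $x(t_1)\in X_1$.

For $t_1\le t<t_2$, we have $0<v(t+1)<\bar v$, and so $\nabla G(x(t+1))=0$. The optimality condition becomes

$$\nabla f(x(t+1))-\nabla f(x(t))=-c(t)\epsilon\nabla P(x(t+1))-\nu_t(1,0), \tag{20}$$

where $\nu_t=0$ if $\alpha<u(t+1)<\beta$, and $\nu_t\ge0$ if $u(t+1)=\beta$. Its second component gives

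$$\tau(t+1)-\tau(t)=c(t)\epsilon\,\partial_vP(x(t+1))\in[0,\gamma].$$

Hence $\tau(t_2)\in[\lambda^*,\lambda^*+\gamma]$. By (19) and the choice of $N$,

$$\sum_{t=t_1}^{t_2-1}c(t)\epsilon P(x(t+1))\le (v_0/N)[\tau(t_2)-\tau(t_1)]\le\gamma. \tag{21}$$

Suppose that $u(t+1)>\alpha$ for all $t_1\le t<t_2$. Then $\nu_t\ge0$ and $\nu_t[u(t+1)-u(t)]\ge0$. By (20) and the convexity of $P$,

$$\begin{aligned}
0\le D_f(x(t+1),x(t))&\le\langle\nabla f(x(t+1))-\nabla f(x(t)),x(t+1)-x(t)\rangle\\
&\le c(t)\epsilon[P(x(t))-P(x(t+1))].
\end{aligned}$$

Replacing $c(t)$ by $\bar c$ and summing, we get

$$\sum_{t=t_1}^{t_2-1}D_f(x(t+1),x(t))\le\gamma. \tag{22}$$

Since $\nu_t[\beta'-u(t+1)]\ge0$, relations (8), (19), and (20) give

$$\ell_{t+1}(w)-\ell_t(w)\le D_f(x(t+1),x(t))+c(t)\epsilon P(x(t+1)).$$

Thus $\ell_{t_2}(w)\le A+2\gamma$, by (21)–(22). On the other hand, $\alpha<u(t_2)<\beta'$, so Proposition 4.1(ii) and (18) give

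$$\ell_{t_2}(w)\ge T^\alpha_{\tau(t_2)}(\beta')>A+2\gamma.$$

This contradiction shows that $u(t)=\alpha$ for some $t\in(t_1,t_2]$. At that index, $v(t)<\bar v<\delta$.

*Step 3.* The points $x(0),\dots,x(t_2)$ lie in

$$X_2=\{x\in X\cap S\mid\tau(x)\le\lambda^*+\gamma\}.$$

This set does not depend on $\epsilon$, and $v$ is bounded away from zero on it by Proposition 4.1(i). So $P\ge3r$ on $X_2$, for some $r>0$ independent of $\epsilon$.

Let $\chi$ be a convex $C^\infty$ function with $\chi=0$ on $(-\infty,r]$ and $\chi'=1$ on $[2r,\infty)$. Then $H=\epsilon\,\chi\circ P$ belongs to $\mathcal G$, and $\nabla H=\epsilon\nabla P$ on $X_2$. By the optimality conditions, $G+H$ and $G+\epsilon P$ generate the same iterates up to index $t_2$. Finally, $\chi\circ P$ does not depend on $\epsilon$, so $\|H\|_{C^k(X')}\le\delta$ when $\epsilon$ is small enough. □

**Proposition 4.3.** Given a tie, there is a convex $F:\mathbb R^n\to\mathbb R$, of class $C^\infty$ near $X$, whose PMD sequence accumulates at both $(\alpha,0)$ and $(\beta,0)$.

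**Proof.** Starting from $G_0=0$, use Proposition 4.2 to construct $G_k=G_{k-1}+H_k$ and increasing indices $t_k$. We require $x_{G_k}(t_k)$ to be within $1/k$ of $(\alpha,0)$ for odd $k$, and of $(\beta,0)$ for even $k$.

After stage $k$, choose $r_k>0$ such that $\|x_G(t_k)-x_{G_k}(t_k)\|\le1/k$ whenever $G$ is convex and continuous on $X$ with $\max_X|G-G_k|\le r_k$. At stage $k$, we also require

$$\|H_k\|_{C^k(X')}\le2^{-k}\min\{1,r_1,\dots,r_{k-1}\}.$$

The sum $F=\sum_kH_k$ is convex and Lipschitz on $X'$ and $C^\infty$ in its interior. Moreover, $\max_X|F-G_k|\le r_k$ for every $k$. Hence $x_F(t_k)$ is within $2/k$ of $(\alpha,0)$ or $(\beta,0)$, according to the parity of $k$.

Extend $F$ from $X'$ to a convex Lipschitz function on the plane, and compose it with an affine projection of $\mathbb R^n$ onto the plane. This does not change the iterates. □

We next state the condition that excludes ties. If $f(u,0)=+\infty$, put

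$$Q(u,v)=\frac{\partial_uf(u,v)}{f(u,v)-v\,\partial_vf(u,v)}. \tag{23}$$

The denominator tends to $+\infty$ as $v\downarrow0$, by Proposition 4.1(i).

**Condition C.** There exist $-\infty\le k_-\le k_+\le+\infty$ such that:

- (C1) $f(\cdot,0)$ is finite and strictly convex on $I\cap(k_-,k_+)$;
- (C2) for $u\in I$ with $u>k_+$, we have $f(u,0)=+\infty$ and $Q(u,v)\to+\infty$ as $v\downarrow0$;
- (C3) for $u\in I$ with $u<k_-$, we have $f(u,0)=+\infty$ and $Q(u,v)\to-\infty$ as $v\downarrow0$.

Part (C1) is the behavior assumed in Ref. 1. Parts (C2)–(C3) are illustrated by $v^{-(1+u^2)}$ for small $v$, where $Q=2u\log(1/v)/(2+u^2)$.

**Proposition 4.4.** If there is no tie, then Condition C holds.

**Proof.** Suppose that $f(\cdot,0)$ is finite and affine on an open interval $J\subseteq I$, and let $u\in J$. The function $f(\cdot,0)-T^u_\lambda$ is affine and nonnegative on $J$, and it tends to zero at the interior point $u$. So it tends to zero throughout $J$. Then every point of $J$ reaches every other, which gives a tie. Consequently, $f(\cdot,0)$ is strictly convex on every open interval where it is finite.

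Call $u\in I$ *rising* if $f(u,0)=+\infty$ and $\partial_uf(u,v)\ge0$ along some sequence $v\downarrow0$. Define *falling* in the same way with $\partial_uf\le0$. Along such a sequence, a rising $u$ satisfies $T^u_\lambda(z)\ge T^u_\lambda(u)\to\infty$ for every $z>u$ in $I$. Thus $f(z,0)=+\infty$ and $u$ reaches $z$. By Proposition 4.1(ii), $z$ is also rising.

Let $u$ be rising and let $\beta\in I$, $\beta>u$. We claim that $Q(\beta,v)\to+\infty$. Otherwise, $Q(\beta,v)\le M$ along a sequence $v\downarrow0$, for some $M>0$. Choose $\alpha'\in(u,\beta)$ with $(\beta-\alpha')M\le1/2$. Along that sequence, (17) gives

$$T^\beta_\lambda(\alpha')=T^\beta_\lambda(\beta)\,[1-(\beta-\alpha')Q(\beta,v)]\to+\infty.$$

So $\beta$ reaches $\alpha'$. Any $\alpha\in(\alpha',\beta)$ is rising and reaches any $\beta'>\beta$ in $I$. This is a tie, which proves the claim. Symmetrically, $f(\cdot,0)=+\infty$ and $Q\to-\infty$ to the left of a falling point.

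Let $k_+$ be the infimum of the rising points and $k_-$ the supremum of the falling points, with the usual conventions for empty sets. We have proved (C2) and (C3). By (C2), no point to the right of $k_+$ is falling, so $k_-\le k_+$. Points of $I\cap(k_-,k_+)$ are neither rising nor falling, so $f$ is finite there. This gives (C1). □

**Theorem 4.1.** Let $f$ be a kernel with zone $S\subseteq\mathbb R^n$.

(a) If $f$ is convergent, then Condition C holds for every open segment in $\partial S$ and every inward vector. If Condition C fails, there is a bounded nonconvergent PMD sequence with $c(t)\equiv1$, $X$ a parallelogram, and $F$ convex and $C^\infty$ near $X$.

(b) Let $n=2$. If every open segment in $\partial S$ satisfies Condition C for some inward vector, then $f$ is convergent.

**Proof.** Part (a) follows from Propositions 4.3 and 4.4.

For (b), suppose that a bounded PMD sequence has accumulation points $p\ne q$. By Proposition 2.1, $p,q\in X^*\subseteq\partial S$. Since $n=2$, the convex set $X^*$ lies on the line through $p$ and $q$. Let $I$ be the open segment between them, with coordinates for which Condition C holds. Write $x(t)=(u(t),v(t))$ and $\tau(t)=\tau(x(t))$. Then $v(t)\to0$. By Proposition 2.1(i) and (6),

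$$\tau(t)=\ell_t(z_0)-\ell_t(z_0+d)\to\infty.$$

Fix $z\in I$. For infinitely many $t$, the segment $[x(t),x(t+1)]$ contains a point $m(t)$ with first coordinate $z$, and these points tend to $(z,0)$. By convexity, $D_f(m(t),x(t))\le D_f(x(t+1),x(t))$. Also, $\ell_t(m(t))\le\ell_t(z,0)$ once $\tau(t)\ge0$. Using (9), we get

$$f(m(t))\le\ell_t(z,0)+D_f(x(t+1),x(t))\le\ell_{t+1}(z,0)\le f(z,0).$$

Lower semicontinuity of $f$ and monotonicity of $\ell_t(z,0)$ now yield

$$\ell_t(z,0)\to f(z,0),\qquad\forall z\in I. \tag{24}$$

Some open interval $J\subseteq I$ lies in one of the three regions of Condition C. In region (C1), relation (24) makes $f(\cdot,0)$ affine on $J$, a contradiction.

In region (C2), take $z<\beta$ in $J$. Infinitely many $t$ have $u(t)>\beta$. Along them, Proposition 4.1(ii) and (24) give

$$T^\beta_{\tau(t)}(z)\ge\ell_t(z,0)\to+\infty.$$

But $Q(\beta,v)\to+\infty$ implies $T^\beta_\lambda(z)\to-\infty$ as $\lambda\to\infty$, again a contradiction. Region (C3) is symmetric. □

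## 5. Semidefinite Case, Polyhedral Case, and Other Cases

Let $S$ be the cone of positive definite $m\times m$ matrices, with the trace inner product. The function $1/\operatorname{tr}W^{-1}$ is concave on $S$, and hence so is $1/(1+\operatorname{tr}W^{-1})$. Therefore

$$B(W)=21+\log(1+\operatorname{tr}W^{-1})$$

satisfies $B''\ge(B')^2$ along every line. Since $B>e^3>2$, it follows that $g=1/B$ is admissible. Theorem 3.1 applies to

$$f(W)=\operatorname{tr}(W\log W)+\eta\,\big[21+\log(1+\operatorname{tr}W^{-1})\big]^{1+\operatorname{tr}W^2}. \tag{25}$$

Under Assumptions B1–B2, the PMD iterates for (25) converge to a solution $W^*$. If all solutions are singular, $W^*$ is the one of least Frobenius norm. By (16), the objective error is $O((\log\sigma(t))^R/\sigma(t))$ with $R=2+\|W^*\|^2$.

The kernel (25) depends only on the eigenvalues. When $X$ is the whole space, the explicit step (14) therefore reduces to one eigendecomposition and a strongly convex problem in $m$ variables.

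The same construction applies to a zone $\{x\mid g_i(x)>0,\ i=1,\dots,m\}$ with concave $C^2$ functions $g_i$ on $\mathbb R^n$. It suffices to replace $\operatorname{tr}W^{-1}$ by $\sum_i1/g_i(x)$ in $B$ and to use $g=1/B$ in (12).

We turn to the kernels in common use. The next proposition adapts a reflection argument from Ref. 6 so as to allow infinite values at the vertices.

**Proposition 5.1.** Let $\bar S$ be a polyhedron. If $f$ is finite and strictly convex on every open segment in $\partial S$, then $f$ is convergent.

**Proof.** The kernel is finite on $\bar S$, except possibly at the vertices. By Ref. 14, Theorem 10.2, it is continuous relative to $\bar S$ at every other point.

Suppose that a bounded PMD sequence has two accumulation points. Then $X^*\subseteq\partial S$. Choose a linear functional taking different values at them. Each intermediate level is crossed by infinitely many segments $[x(t),x(t+1)]$. Hence infinitely many points $z\in X^*$ are limits of subsequences of points $m(t)\in[x(t),x(t+1)]$.

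Take such a $z$ that is not a vertex. By (9) and $f(z)<\infty$, we have $D_f(m(t),x(t))\le D_f(x(t+1),x(t))\to0$. Polyhedrality gives $2m(t)-z\in\bar S$ for large $t$ in the subsequence, so

$$\ell_t(z)=2\ell_t(m(t))-\ell_t(2m(t)-z)\ge2f(m(t))-f(2m(t)-z)-o(1).$$

By continuity and Proposition 2.1(i), $\ell_t(z)\to f(z)$ along the whole sequence. This holds at two distinct points of $X^*$. Since $\ell_t\le f$, the kernel is affine between them, a contradiction. □

**Theorem 5.1.** Let $f$ be a kernel with zone $S\subseteq\mathbb R^n$.

(a) Let $\bar S$ be a polyhedron, and let $f$ be $C^2$ on $S$ with semialgebraic Hessian. Then $f$ is convergent if and only if it is finite and strictly convex on every open segment in $\partial S$. Necessity holds without polyhedrality.

(b) Let $n\ge2$ and $f(x)=\sum_jf_j(x_j)$, where each $f_j$ is a kernel on an interval. Then $f$ is convergent if and only if it is finite on $\bar S$.

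(c) Let $f=+\infty$ on $\partial S$, and let $\langle\nabla f(x),z-x\rangle\le\nu$ for a constant $\nu$ and all $x,z\in S$, as is true for self-concordant barriers (Ref. 16). Then $f$ is convergent if and only if $\partial S$ contains no segment.

**Proof.** (a) Sufficiency is Proposition 5.1. For necessity, by Theorem 4.1(a), it is enough to show that regions (C2) and (C3) are empty.

If $u_1<u_2$ lie in region (C2), then convexity gives, for small $v$,

$$f(u_2,v)/f(u_1,v)\ge(u_2-u_1)\,Q(u_1,v)\to\infty.$$

So a nonempty region (C2) contains uncountably many different orders of growth.

On the other hand, $\partial_v^2f(u,\cdot)$ is semialgebraic, nonnegative, and not identically zero near $v=0$. It is therefore asymptotic to a positive multiple of a rational power of $v$. If $f(u,0)=+\infty$, integrating twice shows that $f(u,v)$ is asymptotic to a positive multiple of either $\log(1/v)$ or a rational power of $v$. Only countably many orders are thus available. Region (C3) is treated symmetrically.

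(b) If $f$ is finite on the box $\bar S$, it is strictly convex there, and Proposition 5.1 applies. Otherwise, we may suppose that $f_1$ is infinite at a finite endpoint of its zone. Take $I$ in the relative interior of the corresponding facet, parallel to the second axis, and take $d$ parallel to the first axis. Then $f=+\infty$ on $I$, while $\partial_uf$ does not depend on $v$. So $Q\to0$, and Condition C fails.

(c) If $\partial S$ contains no segment, then $X^*$ is a single point or meets $S$, and Proposition 2.1 applies. Otherwise, take an open segment $I\subseteq\partial S$ and $u\in I$. For some $\delta>0$ and all small $v$, the points $(u\pm\delta,v)$ lie in $S$. Hence $|\partial_uf(u,v)|\le\nu/\delta$. Again $Q\to0$, and Condition C fails. □

Two questions remain. One is a necessary and sufficient condition for general kernels in dimension $n\ge3$. The other is the computational value of the kernels (12). The selection estimate (13) improves only as fast as $\Lambda(x(t))$ grows, and the rate in Theorem 3.2 concerns the objective values, not the iterates.
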